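# Spectrum-Adaptive Acceleration for Convex and Strongly Convex Objective Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The unified accelerated gradient method (AGM) of Kim and Yang covers convex and strongly convex functions with one guarantee, in which smoothness enters only through the largest curvature $L$. We replace $L$ by the whole curvature spectrum. Suppose that the curvature of a $\mu$-strongly convex function, $\mu\ge0$, is bounded by an unknown matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We construct a first-order method that has the same inputs as the unified AGM, keeps its guarantee, and also reaches accuracy $\epsilon$ within
$$O\Big(1+\sum_{i:\,\lambda_i\ge i^2\mu}\log_+\frac{\lambda_iR^2}{i^2\epsilon}\Big)$$
oracle calls, where $R$ is the initial distance to a minimizer. We prove a matching lower bound for deterministic methods, for arbitrary spectra and dimensions. For a matrix of trace $\Lambda$, the rate $LR^2/k^2$ becomes $\Lambda R^2/k^3$ and the exponent $\sqrt{\mu/L}$ becomes $(\mu/\Lambda)^{1/3}$. The function need not be quadratic or twice differentiable.

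## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ is $L$-smooth and $\mu$-strongly convex with $0\le\mu<L$, and has a minimizer $x^*$. An oracle call at $y$ returns $f(y)$ and $\nabla f(y)$. We write $f^*=f(x^*)$, $R=\|x_0-x^*\|$ and $\log_+=\max\{\log,0\}$. The letter $C$ denotes absolute constants.

**Unified acceleration.** Kim & Yang (2023, Theorem 4.2) proved that their unified AGM with stepsize $1/L$ satisfies
$$f(x_k)-f^*\le\frac{\mu R^2}{2\sinh^2(k\omega_0)},\qquad \omega_0=-\tfrac12\log\big(1-\sqrt{\mu/L}\big),\tag{1}$$
where the right-hand side means $2LR^2/k^2$ if $\mu=0$. In terms of $L$ and $\mu$ alone the question is closed, since the exact minimax error in high dimension is now known (Drori, 2026). That result and (1) share a limitation:

*they do not distinguish one direction of curvature $L$ from $n$ such directions.*

On quadratics, the conjugate gradient method does make this distinction and profits from a decaying spectrum. We determine how much can be gained from the spectrum for general convex functions.

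**Practical perspective.** For $\ell_2$-regularized logistic regression with feature vectors $a_1,\dots,a_N$, the Hessian is everywhere bounded by
$$B=\frac1{4N}\sum_{j=1}^Na_ja_j^{\mathsf T}+\mu I.\tag{2}$$
If $\|a_j\|\le1$, the $i$th eigenvalue of $B$ is at most $\mu+1/(4i)$, for all data and in every dimension. Such a problem has few directions of large curvature, and (1) takes no account of this.

### 1.1. Contributions

- We propose the *spectral AGM* (Algorithm 2), whose inputs are $x_0$, $L$ and $\mu$. Its complexity is governed by the spectrum of any matrix that bounds the curvature of $f$. Neither the matrix nor its eigenvalues are given to the method (Theorem 3.1).
- A variant satisfies both the new bound and (1), with the same constants as in (1), for every $k$ (Corollary 3.2). The gain over (1) is polynomial when the eigenvalues decay polynomially.
- The new bound is optimal up to an absolute constant among deterministic methods, even those that know the matrix (Theorem 4.1).

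These are results on oracle complexity. The method stores its past linearizations and computes centroids, and we make no claim about its arithmetic cost.

### 1.2. Related Work

The constants in Nesterov's (1983; 2018) guarantees were improved by Kim & Fessler (2016), Van Scoy et al. (2018), Taylor & Drori (2023) and Drori (2026). All of these guarantees have the same order of complexity as (1). In low dimension, the center of gravity method (Levin, 1965; Newman, 1965) is faster; see Nemirovski & Yudin (1983). The preprint arXiv:2612.37288 treats isotropic smoothness across all dimensions, which corresponds to a flat spectrum here.

Spectral bounds are classical for conjugate gradients (Axelsson & Lindskog, 1986). Liu et al. (2023) obtained complexity $\tilde O(\mu^{-1/3})$ for quadratics of bounded trace, and treated other functions under a Lipschitz Hessian assumption. Doikov & Rodomanov (2023) precondition with a known curvature matrix. Gladin et al. (2021) nest an accelerated method inside a cutting-plane method for a known splitting of the variables, so that the two costs multiply. For matrix games, Karmarkar et al. (2025) use the principle that a failed step exposes a direction of large curvature. We know of no earlier result that gives the spectral complexity for general convex functions.

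Our method reuses several known ideas:

- the accelerated level method (Lemaréchal et al., 1995; Lan, 2015), with expanding balls as in Chen et al. (2019);
- space dilation along gradient differences (Shor, 1985);
- weighted centroids, which Bubeck et al. (2020) used for chasing convex bodies.

Bubeck & Lee (2016) also combine centers with gradient steps. Our lower bound smooths a resisting oracle, following Nemirovski & Yudin (1983) and Guzmán & Nemirovski (2015).

## 2. Preliminaries

### 2.1. Curvature Matrices

Write $\|v\|_B^2=v^{\mathsf T}Bv$ and $\ell_y(u)=f(y)+\langle\nabla f(y),u-y\rangle$. We call $B\succeq0$ a *curvature matrix* of $f$ if
$$f(u)\le\ell_y(u)+\tfrac12\|u-y\|_B^2\qquad\text{for all }u,y.$$
The matrix $LI$ always qualifies, so this is not an extra assumption on $f$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $B$, and put $\lambda_i=0$ for $i>n$. We use the convention $\lambda_1\ge L$. It is automatic if $L$ is the best smoothness constant, and otherwise we enlarge $\lambda_1$. Define
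$$\mathcal N(\epsilon)=\sum_{i:\,\lambda_i\ge i^2\mu}\log_+\frac{\lambda_iR^2}{i^2\epsilon},\qquad M=\max\Big\{\mu,\frac\epsilon{R^2}\Big\}.$$
We also use
$$\nu(t)=1+\#\{i:\lambda_it\ge i^2\},\qquad D(t)=\sum_i\log_+\frac{\lambda_it}{i^2}=\int_0^t\frac{\nu(s)-1}s\,ds.$$
Then
$$\mathcal N(\epsilon)=D(1/M)+\big(\nu(1/M)-1\big)\log(MR^2/\epsilon).\tag{3}$$
Since $\lambda_i$ is non-increasing,
$$\lambda_it<\nu(t)^2\ \text{ for }i\ge\nu(t),\qquad \nu(4t)\le2\nu(t),\qquad \nu(t)\le D(t)+2.\tag{4}$$
For the last inequality, if $P=\nu(t)-1\ge1$, then $D(t)\ge2\log(P^P/P!)\ge P-1$.

### 2.2. Gaussian Measures

Let $\gamma_{c,\sigma}$ be the law $N(c,\sigma^2I)$. We use two classical facts.

- **Grünbaum's inequality** (see Lovász & Vempala, 2007). For a log-concave probability density, each halfspace whose boundary contains the mean has mass at most $1-1/e$.
- **Šidák's inequality** (Šidák, 1967). For a centered Gaussian vector $Y$, we have $\mathbb P(|\langle g_j,Y\rangle|\le a_j\ \forall j)\ge\prod_j\mathbb P(|\langle g_j,Y\rangle|\le a_j)$.

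The next lemma lets us carry information from one scale to another. It is proved in Appendix A.

**Lemma 2.1.** *Let $0\prec H\preceq I$ and $0\le\alpha<1$, and let $X\sim N(p,\alpha^2\sigma^2I)$ and $Y\sim N(0,(1-\alpha^2)\sigma^2H)$. If $A,G,K$ are Borel sets with $G=-G$ and $A+G\subseteq K$, then*
$$\gamma_{c,\sigma}(K)\ge\det\big(\alpha^2I+(1-\alpha^2)H\big)^{1/2}\exp\Big(-\frac{\|c-p\|^2}{2(1-\alpha^2)\sigma^2}\Big)\,\mathbb P(X\in A)\,\mathbb P(Y\in G).$$

## 3. Spectrum-Adaptive Algorithm

### 3.1. Proposed Algorithm: Spectral AGM

The method maintains a point $x$, a ball with center $c$ and radius $r$, and a gap estimate $\Delta$. It also keeps a metric $S\succeq I$, an effective dimension $d$, and a list of *cuts* $(\ell_j,m_j)$, each consisting of a linearization and a margin. Let $\hat f\le f$ be the maximum of all linearizations observed so far. If a zero gradient is observed, the method returns that point.

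Each iteration takes a momentum step toward a centroid $z$, followed by a normalized gradient step in the metric $S$. The result is a decrease of $f$, a cut that removes a fixed share of the Gaussian mass, or a direction of large curvature.

**Algorithm 1** One round

> **repeat** (each pass is an *epoch*)
>
> 1. Set $d\leftarrow\max\{d,\lceil\operatorname{tr}(I-S^{-1})\rceil\}$. Then set $S\leftarrow(S+3I)/4$, multiply all margins by $8$, and put $\sigma=r/\sqrt d$.
> 2. **while** $\min_{\|u-c\|\le r}\hat f(u)<f(x)-\Delta/4$ and the epoch has had fewer than $3d$ dilations **do**
>    - $K=\{u:\ell_j(u)\le f(x)-\Delta/8+m_j\text{ for all cuts }j\}$
>    - $z=$ the mean of $\gamma_{c,\sigma}$ conditioned on $K$
>    - $y=x+\frac1d(z-x)$, $\quad g=\nabla f(y)$, $\quad m=8\sigma\|g\|_{S^{-1}}$
>    - $y'=y-\frac{8\sigma}d\,S^{-1}g/\|g\|_{S^{-1}}$, $\quad g'=\nabla f(y')$
>    - **if** $f(y')\le f(x)-\frac\Delta{16d}$, set $x\leftarrow y'$ (*descent*)
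>    - **else if** $\ell_y(z)\ge f(x)-\Delta/8+m$, append $(\ell_y,m)$ to the list (*cut*)
>    - **else** set $S\leftarrow S+ww^{\mathsf T}$, where $w=(g'-g)/\|g'-g\|_{S^{-1}}$ (*dilation*)
>
> **until** $\min_{\|u-c\|\le r}\hat f(u)\ge f(x)-\Delta/4$

The loop condition gives $K$ an interior point, so $z$ is well defined. All variables persist from round to round.

**Algorithm 2** Spectral AGM

> **Input:** $x_0$, $L$, $\mu$
>
> 1. Set $x=c=x_0$, $r=\|\nabla f(x_0)\|/L$, $\Delta=Lr^2$, $S=I$ and $d=1$, with no cuts.
> 2. *(Stage 1)* **while** $\mu r^2<32\Delta$ **do**
>    - Run one round.
>    - If $\min_{\|u-c\|\le r/2}\hat f(u)\le f(x)$, set $\Delta\leftarrow\Delta/2$. Otherwise set $(r,\Delta)\leftarrow(2r,2\Delta)$.
> 3. With $\theta=\max\{1,2\|x-c\|/r\}$, set $(r,\Delta)\leftarrow(\theta r,\theta^2\Delta)$. Reset $S=I$ and $d=1$, and empty the list of cuts.
> 4. *(Stage 2)* **loop:** run one round, then set $(c,r,\Delta)\leftarrow(x,r/2,\Delta/4)$.

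If $\mu=0$, the method stays in Stage 1.

**Theorem 3.1.** *For every curvature matrix $B$ of $f$ and every $\epsilon>0$, the spectral AGM attains $f(x)-f^*\le\epsilon$ within $C(1+\mathcal N(\epsilon))$ oracle calls.*

Appendices B.1–B.4 contain the proof. The constant $C$ is large, but the constants of (1) need not be given up.

**Corollary 3.2.** *There is a deterministic method with inputs $x_0,L,\mu$ whose output $x_k$ after $k$ oracle calls satisfies (1) for every $k\ge1$. For every curvature matrix, it also satisfies $f(x_k)-f^*\le\epsilon$ whenever $k\ge C(1+\mathcal N(\epsilon))$.*

This is proved in Appendix B.5.

### 3.2. Limit Cases of Spectral AGM

**Flat spectrum.** For $B=LI$, comparison with an integral gives
$$\mathcal N(\epsilon)\le\sqrt{L/M}\,\big(2+\log(MR^2/\epsilon)\big),$$
which is the order of complexity in (1). We also have $\mathcal N(\epsilon)\le n\log_+(LR^2/\epsilon)$, the cutting-plane bound.

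**Few large eigenvalues.** For every $j$,
$$\mathcal N(\epsilon)\le j\log_+(\lambda_1R^2/\epsilon)+\sqrt{\lambda_{j+1}/M}\,\big(2+\log(MR^2/\epsilon)\big).$$
Thus $L$ can be replaced by $\lambda_{j+1}$ at an additive cost, although the $j$ exceptional directions are unknown.

**Polynomial decay.** Suppose that $\lambda_i\le\mu+\Lambda i^{2-p}$, with $p\ge2$ and $\Lambda\ge\mu$. Each index counted in $\mathcal N$ satisfies $\lambda_i\le2\Lambda i^{2-p}$, so
$$\mathcal N(\epsilon)\le(2\Lambda/M)^{1/p}\big(p+\log(MR^2/\epsilon)\big).$$
For fixed $p$, $\Lambda$ and $R$, the error after $k$ calls is therefore
$$O\Big(\min\Big\{k^{-p},\ \exp\big(-(\mu/\Lambda)^{1/p}k/C\big)\Big\}\Big),$$
whereas (1) gives this only with $p=2$. A bound on the trace gives $p=3$, and so does (2) with $\Lambda=1/4$ when $\mu\le1/4$. Kim & Yang (2023, Theorem 5.3) obtain a rate of this form, under different assumptions, from derivatives of order $p-1$.

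## 4. Lower Bound

The dependence on the spectrum in Theorem 3.1 cannot be improved.

**Theorem 4.1.** *Let $B$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge\mu\ge0$, and let $R,\epsilon>0$ satisfy $\lambda_1\ge10^4M$. Consider a deterministic first-order method, which may depend on $B,\mu,R,\epsilon$, and which makes fewer than $\mathcal N(\epsilon)/16000$ oracle calls. There is a $\mu$-strongly convex function with curvature matrix $B$, and with a minimizer within distance $R$ of $x_0$, on which the output has error greater than $\epsilon$.*

Appendix C gives the construction. If $\lambda_1<10^4M$, gradient descent already needs only $C(1+\log_+(\lambda_1R^2/\epsilon))$ calls.

## 5. Concluding Remarks

The single sum $\mathcal N(\epsilon)$ describes the oracle complexity of convex and strongly convex minimization for all curvature spectra. The accelerated and cutting-plane rates are special cases, and adapting to an unknown spectrum costs only a constant factor. We leave open whether a method with cheap iterations can do the same. It would also be natural to replace $\mu$ by a spectrum of lower curvature bounds.

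## A. Proof of Lemma 2.1

Rescale so that $\sigma=1$, and take $X$ and $Y$ independent. Put $b=c-p$, $\beta=1-\alpha^2$ and $\Sigma=I-\beta(I-H)$. Averaging the density of $Y+Hb$ at opposite points and using $G=-G$ gives
$$\mathbb P(Y+Hb\in G)\ge e^{-b^{\mathsf T}Hb/(2\beta)}\,\mathbb P(Y\in G).$$
The vector $Z=X+Y+Hb$ has law $N(c-(I-H)b,\Sigma)$, and
$$\mathbb P(Z\in K)\ge\mathbb P(X\in A)\,\mathbb P(Y+Hb\in G).$$
In an eigenbasis of $H$, we have $\Sigma_{ii}+\beta(1-H_{ii})=1$. The Cauchy–Schwarz inequality in each coordinate therefore gives
$$\|\xi-(I-H)b\|^2\le\xi^{\mathsf T}\Sigma^{-1}\xi+b^{\mathsf T}(I-H)b/\beta.$$
Taking $\xi=u-\mathbb EZ$ and comparing the two densities at $u$, we obtain
$$\gamma_{c,1}(K)\ge(\det\Sigma)^{1/2}e^{-b^{\mathsf T}(I-H)b/(2\beta)}\,\mathbb P(Z\in K).$$
The three probability bounds together prove the lemma. ∎

## B. Spectrum-Adaptive Algorithm

We may assume $B\succ0$. Indeed, a singular $B$ forces $\mu=0$, and we can then use $B+\eta I$ and let $\eta\downarrow0$. Throughout, $t=r^2/\Delta$.

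### B.1. Progress per Round

**Lemma B.1.** *The following statements hold.*

*(a) In Stage 1, $t$ starts at $1/L$ and doubles after each round, and $f(x)-f^*\le16R^2/t$.*

*(b) In Stage 2, $t\in[32/\mu,64/\mu)$ is constant, $r\le4R$, $\|c-x^*\|\le r$ and $f(x)-f^*\le\Delta$.*

*(c) At any time, the current round has had at most $16d+1$ descents.*

*Proof.* (a) Both updates double $t$. We claim that $r\le4R$ and that
$$\hat f(u)\ge f(x)-\Delta\max\{1,\|u-x_0\|/r\}\qquad\text{for all }u.\tag{5}$$
Initially $r\le R$ and $\Delta/r=\|\nabla f(x_0)\|$, so the claim holds. A round preserves (5), because $\hat f$ can only increase and $f(x)$ can only decrease.

Doubling $r$ and $\Delta$ also preserves (5). It occurs only if $R>r/2$, since $\hat f(x^*)\le f(x)$.

If $\Delta$ is halved, some $v$ satisfies $\|v-x_0\|\le r/2$ and $\hat f(v)\le f(x)$, while $\hat f\ge f(x)-\Delta/4$ on the ball. For $u$ outside the ball, let $\theta=r/(2\|u-x_0\|)$. The point $(1-\theta)v+\theta u$ lies in the ball, so convexity gives $\hat f(u)\ge f(x)-\Delta/(4\theta)$. This proves (5) with $\Delta/2$.

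Taking $u=x^*$ in (5) gives
$$f(x)-f^*\le r\max\{r,R\}/t\le16R^2/t.\tag{6}$$

(b) At the end of Stage 1, we have $\mu t\in[32,64)$. Strong convexity and (6) give $\|x-x^*\|\le\max\{r,R\}/4\le R$. Hence the new radius $r'=\max\{r,2\|x-x_0\|\}$ is at most $4R$. It is at least $R$, since otherwise $R\le r'/2+R/4<R$. By (6), the gap is at most $r'^2/t$, which is the new $\Delta$.

Inductively, a round ends with $f(x)-f^*\le\Delta/4$, because its ball contains $x^*$. Then $\|x-x^*\|^2\le\Delta/(2\mu)\le r^2/64$, so the update preserves (b).

(c) Before each iteration, $f(x)$ has fallen by at most $\Delta$ since the round began. In Stage 1 this follows from (5) and the loop condition, and in Stage 2 from (b). Since $d$ is non-decreasing, each descent has lowered $f(x)$ by at least $\Delta/(16d)$. ∎

### B.2. Counting Dilations

Fix one stage, and a finite initial segment of its execution that ends with an iteration. Suppose that the segment meets rounds with $t$-values $t_1\le\dots\le t_J$ and epochs with $d$-values $d_1\le\dots\le d_E$. Put
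$$W=D(t_J)+\sum_{j=1}^J\nu(t_j).$$

**Lemma B.2.** *Throughout the segment, $\operatorname{tr}(I-S^{-1})\le3d$ and $\log\det S\le CW$. Moreover, $d_{h+1}\le3d_h$ and $\sum_hd_h\le CW$.*

*Proof.* **A single dilation.** Since the cut test failed,
$$\ell_y(y')=\Big(1-\frac1d\Big)\ell_y(x)+\frac{\ell_y(z)-m}d<f(x)-\frac\Delta{8d}.$$
The descent test also failed, so convexity gives
$$b:=\langle g'-g,y'-y\rangle\ge f(y')-\ell_y(y')>\frac\Delta{16d}.$$
In particular, $w$ is well defined. Cocoercivity in the norm $\|\cdot\|_B$ (Nesterov, 2018, Theorem 2.1.5) states that $\|g'-g\|_{B^{-1}}^2\le b$. Also, $b\le(8\sigma/d)\|g'-g\|_{S^{-1}}$, because $\|y'-y\|_S=8\sigma/d$. Consequently,
$$\|w\|_{B^{-1}}^2\le\frac{(8\sigma/d)^2}b\le\frac{1024\,t}{d^2}.\tag{7}$$

Since $\|w\|_{S^{-1}}=1$, a dilation doubles $\det S$. It raises $\operatorname{tr}(I-S^{-1})$ by $\|S^{-1}w\|^2/2\le1/2$. This trace is at most $d$ after step 1 of an epoch, so it stays below $3d$. Hence $d_{h+1}\le3d_h$.

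**Size of the metric.** Let $T=\operatorname{tr}(B^{-1}(S-I))$. Step 1 multiplies $dT$ by at most $3/4$. By (7), the dilations of an epoch add at most $3072t$ to $dT$. As $t$ is non-decreasing, $dT\le C_0t$ with $C_0=12288$.

Let $s_1\ge\dots\ge s_n\ge1$ be the eigenvalues of $S$. The trace of a product of symmetric matrices is at least the sum of the products of their oppositely ordered eigenvalues. Thus
$$\sum_{i\le n}\frac{s_i-1}{\lambda_i}\le T\le\frac{C_0t}d.\tag{8}$$
With $\nu=\nu(t)$, (4) and (8) give
$$\operatorname{tr}(I-S^{-1})\le\nu-1+\sum_{i\ge\nu}(s_i-1)\le\nu-1+C_0\nu^2/d.$$
If $d\ge\nu$, the next value of $d$ is at most $\max\{d,(C_0+1)\nu\}$. If $d<\nu$, it is at most $3\nu$. By induction,
$$d\le(C_0+1)\nu(t).\tag{9}$$

The trace bound implies $s_i\le2$ for $i>6d$. For these indices $\log s_i\le2(1-1/s_i)$, so they contribute at most $6d$ to $\log\det S$. For $i\le6d$, put $a_i=\lambda_it/(6d)^2\le\lambda_it/i^2$ and use
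$$\log s_i\le\log_+a_i+(s_i-1)/a_i.$$
By (8) and (9), $\log\det S\le D(t)+(36C_0+6)d\le CW$.

**Sum over the epochs.** Concavity of the logarithm gives $\log_2\frac{4s}{s+3}\le2(1-1/s)$ for $s\ge1$. So step 1 of epoch $h$ lowers $\log_2\det S$ by at most $2d_h$.

Let $\mathcal L$ consist of the last epoch that the segment meets in each round. Every other epoch $h$ has exactly $3d_h$ dilations. For the final $S$, we therefore have
$$3\sum_{h\notin\mathcal L}d_h\le\log_2\det S+2\sum_hd_h.$$
By (9), $\sum_hd_h\le\log_2\det S+3\sum_{h\in\mathcal L}d_h\le CW$. ∎

### B.3. Counting Cuts

**Lemma B.3.** *The segment contains at most $CW$ cuts.*

*Proof.* Let $N_h$ be the number of cuts made in epoch $h$, and let $N=\sum_hN_h$. Call an epoch *active* if it contains an iteration. For an active epoch, let $P_h$ and $Q_h$ be the values of $\gamma_{c,\sigma}(K)$ at the start of its first and last iterations.

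Within an epoch, $K$ only shrinks. A cut keeps only points with $\ell_y(u)\le\ell_y(z)$. Grünbaum's inequality gives
$$\log P_h-\log Q_h\ge0.45\,(N_h-1).\tag{10}$$

**The margins.** Consider the start of the last iteration of an active epoch $h$, and put $H=S^{-1}$. By the loop condition, some $u_0$ satisfies
$$\|u_0-c\|\le r,\qquad \ell_j(u_0)\le f(x)-\Delta/4\quad\text{for all cuts }j.$$
Let $G=\{\eta:|\langle\nabla\ell_j,\eta\rangle|\le m_j/2\text{ for all cuts }j\}$.

From one epoch to the next, margins grow by a factor $8$, while $\sigma$ and $\|\cdot\|_{S^{-1}}$ each grow by a factor of at most $2$. Dilations can only decrease $\|\cdot\|_{S^{-1}}$. A cut made $a_j$ epochs earlier therefore satisfies
$$m_j\ge8\cdot2^{a_j}\sigma\|\nabla\ell_j\|_H.$$
Let $Y$ be a centered Gaussian vector with covariance at most $\sigma^2H$. By Chebyshev's inequality, it violates the $j$th constraint of $G$ with probability at most $4^{-a_j}/16$. By Šidák's inequality,
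$$-\log\mathbb P(Y\in G)\le\zeta_h:=\frac1{15}\sum_j4^{-a_j}.$$
Summing a geometric series for each cut gives $\sum_h\zeta_h\le4N/45\le0.09N$.

**Change of scale.** Let $h+a$ be the next active epoch, and let $K',c',\sigma'$ be its data at its first iteration. Put $\theta=16^{-a}$ and $A=(1-\theta)u_0+\theta K'$. On $K'$ we have $\ell_j\le f(x)+8^am_j$. Hence, on $A+G$,
$$\ell_j\le f(x)-(1-\theta)\Delta/4+\theta8^am_j+m_j/2\le f(x)-\Delta/8+m_j.$$
Thus $A+G\subseteq K$.

We apply Lemma 2.1 with $p=(1-\theta)u_0+\theta c'$ and $\alpha=\theta\sigma'/\sigma$, for which $\mathbb P(X\in A)=P_{h+a}$. The other two factors are bounded as follows.

- Between epochs, $\sigma$ changes by a factor in $[1/4,2]$. So $64^{-a}\le\alpha\le8^{-a}$.
- The center is fixed in Stage 1, and $\|c'-c\|\le2r$ in Stage 2 by Lemma B.1(b). So $\|c-p\|\le2r$, and the exponential factor is at least $e^{-3d_h}$.
- For $v\in[0,1]$, the AM–GM inequality gives $\alpha^2+(1-\alpha^2)v\ge\alpha^{2(1-v)}$. So the determinant factor is at least $\alpha^{\operatorname{tr}(I-H)}\ge e^{-13ad_h}$.

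It follows that
$$\log P_{h+a}-\log Q_h\le16ad_h+\zeta_h\le16\sum_{i=h}^{h+a-1}d_i+\zeta_h.\tag{11}$$
For the final epoch, Lemma 2.1 with $\alpha=0$, $p=u_0$ and $A=\{u_0\}$ gives
$$-\log Q_E\le\tfrac12\log\det S+d_E/2+\zeta_E.\tag{12}$$

The first active epoch has $P_h=1$. Summing (10), and using (11) and (12), we obtain
$$0.45(N-E)\le16\sum_hd_h+\tfrac12\log\det S+0.09N.$$
Since $E\le\sum_hd_h$, Lemma B.2 completes the proof. ∎

### B.4. Proof of Theorem 3.1

The segment contains at most $17\sum_hd_h$ descents, $3\sum_hd_h$ dilations and $CW$ cuts. It therefore uses at most $CW$ oracle calls. In particular, every round terminates.

If $\epsilon\ge LR^2/2$, then $x_0$ is already accurate enough. So assume $\epsilon<LR^2/2$, which gives $M<L$. By (4) and the integral formula for $D$,
$$\nu(64/M)\le8\nu(1/M),\qquad D(64/M)\le D(1/M)+8\nu(1/M)\log64\le C(1+D(1/M)).\tag{13}$$

By Lemma B.1(a) and the loop condition of Stage 1, we need only those rounds of Stage 1 that have $t_j=2^{j-1}/L\le32/M$. Since $\lambda_1\ge L$, their number is
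$$J\le6+\log_2(L/M)\le C(1+D(1/M)).$$
Also, $(\nu(t_j)-1)\log2\le D(2t_j)-D(t_j)$, so $\sum_j\nu(t_j)\le J+D(64/M)/\log2$. By (13), these rounds cost at most $C(1+D(1/M))$ calls.

Stage 2 starts with $\Delta\le\mu R^2/2$. It is thus needed only when $M=\mu$, and then $\lceil\log_4(\mu R^2/\epsilon)\rceil$ rounds suffice. By (4) and (13), they cost at most
$$C\big(1+D(1/\mu)+\nu(1/\mu)\log(\mu R^2/\epsilon)\big).$$
Finally, $\nu(1/\mu)\ge2$ because $\lambda_1>\mu$, so (3) yields the theorem. ∎

### B.5. Proof of Corollary 3.2

Rescale so that $L=1$. If $\mu>1/100$, the unified AGM itself suffices. By (1) it needs at most $C(1+\log_+(R^2/\epsilon))$ calls, and the first term of $\mathcal N(\epsilon)$ is at least $\log_+(R^2/\epsilon)$.

For $\mu\le1/100$, we free some calls by using the known factor-$\sqrt2$ acceleration (Kim & Fessler, 2016; Park et al., 2023). We prove the version needed here. Put $\beta=\mu/(1-\mu)$ and
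$$\sinh\omega=\sqrt{\beta/2},\qquad A_j=\frac{\sinh^2(j\omega)}\beta,\qquad P_j=1+\beta A_j,\qquad a_j=A_{j+1}-A_j,$$
with $A_j=j^2/2$ if $\mu=0$. For $\mu>0$,
$$\beta a_j=\sinh\omega\,\sinh((2j+1)\omega)\le2\sinh\omega\,\sinh((j+1)\omega)\cosh(j\omega).$$
Hence $a_j^2\le2A_{j+1}P_j$, and this also holds for $\mu=0$.

Starting from $u_0=z_0=x_0$, set
$$y_j=\frac{A_jP_{j+1}u_j+a_jP_jz_j}{A_jP_{j+1}+a_jP_j},\qquad u_{j+1}=y_j-g_j,\qquad z_{j+1}=\frac{P_jz_j+\beta a_ju_{j+1}-a_jg_j}{P_{j+1}},$$
where $g_j=\nabla f(y_j)$. Let $F_{j+1}=f(y_j)-\frac12\|g_j\|^2\ge f(u_{j+1})$. In these variables, the interpolation inequality of Taylor et al. (2017, Theorem 4) reads
$$F\ge F_{j+1}+\langle g_j,u-u_{j+1}\rangle+\tfrac\beta2\|u-u_{j+1}\|^2,$$
for $(u,F)=(x^*,f^*)$ and, when $j\ge1$, for $(u,F)=(u_j,F_j)$.

Let $\mathcal E_j=A_j(F_j-f^*)+\frac12P_j\|z_j-x^*\|^2$, so that $\mathcal E_0=R^2/2$. Add the two inequalities with weights $a_j$ and $A_j$. With the origin at $u_{j+1}$ we have $y_j=g_j$, and so
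$$\mathcal E_{j+1}-\mathcal E_j\le\frac{\|P_jz_j-a_jg_j\|^2}{2P_{j+1}}-\frac{P_j}2\|z_j\|^2-A_j\langle g_j,u_j\rangle\le\frac{a_j^2-2(A_jP_{j+1}+a_jP_j)}{2P_{j+1}}\|g_j\|^2\le0.$$
Thus $F_j-f^*\le R^2/(2A_j)$.

Now give every fifth call to the spectral AGM and the others to this scheme. Output $u_j$ if $F_j\le f(x)$, and $x$ otherwise. Theorem 3.1 remains valid with a larger constant.

After $k$ calls we have $j\ge4k/5$, which gives (1) if $\mu=0$. For $0<\mu\le1/100$, we have $\omega\ge0.7\sqrt\mu$ and $\omega_0/\sqrt{1-\mu}\le0.53\sqrt\mu$. Hence $j\omega\ge k\omega_0/\sqrt{1-\mu}$. Convexity of $\sinh$ on $[0,\infty)$ gives $A_j\ge\sinh^2(k\omega_0)/\mu$, which proves (1). ∎

## C. Proof of Theorem 4.1

Assume that $x_0=0$ and that $B$ is diagonal. Let $P=\nu(1/M)-1$ and $d=\lceil P/200\rceil$. Then
$$\lambda_d\ge10^4d^2M.\tag{14}$$
For $d=1$ this is the hypothesis. Otherwise $d\le P/100$ and $\lambda_d\ge\lambda_P\ge P^2M$.

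Let $A=\operatorname{diag}(\mu/(\lambda_i-\mu))_{i\le d}$. By (14), $\operatorname{tr}A\le1/(3200d)$. We will construct $F:\mathbb R^d\to\mathbb R$ with $F-\frac12\|\cdot\|_A^2$ convex, and set
$$\tilde F(y)=\min_x\Big\{F(x)+\tfrac12\|x-y\|^2\Big\},\qquad f(\xi)=\tilde F\big(\sqrt{\lambda_1}\xi_1,\dots,\sqrt{\lambda_d}\xi_d\big)+\frac\mu2\sum_{i>d}\xi_i^2.$$
The Moreau envelope $\tilde F$ is $1$-smooth. Moreover, $\tilde F-\frac12\|\cdot\|^2_{A(I+A)^{-1}}$ is convex, because $\|x\|_A^2+\|x-y\|^2-\|y\|^2_{A(I+A)^{-1}}$ is a positive semidefinite form in $(x,y)$. Since $A(I+A)^{-1}=\operatorname{diag}(\mu/\lambda_i)$, the function $f$ is $\mu$-strongly convex and has curvature matrix $B$. It suffices to answer queries to $\tilde F$.

### C.1. Resisting Oracle

For a large integer $J$ and $1\le j\le J+1$, put
$$w_j=20\sqrt{d\epsilon}\;500^{J-j},\qquad U_j=\frac{w_j^2}{16d},\qquad I_j=\{i\le d:2w_j\le R\sqrt{\lambda_i/d}\}.$$
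The oracle passes through levels $j=1,\dots,J$ and answers $|I_j|$ queries at level $j$. Level $j$ has a center $c_j$, with $c_1=0$.

At the $q$th query $y$ of level $j$, let $v=(I+A)^{-1}(y-c_j)/w_j$. Among the indices in $I_j$ not yet used at this level, choose $i_q$ to maximize $|v_{i_q}|$. Choose a sign $s_q$ with $s_qv_{i_q}=|v_{i_q}|$. Define
$$\psi_{j,q}(u)=\frac34+\max\Big\{2\|u\|_\infty-4,\ \max_{l\le q}\Big(s_lu_{i_l}-\frac l{2d}\Big)\Big\},$$
$$\Phi_{j,q}(x)=\tfrac12\|x-c_j\|_A^2+U_j\,\psi_{j,q}\Big(\frac{x-c_j}{w_j}\Big).$$
When the level ends, put $\Phi_j=\Phi_{j,|I_j|}$ and $c_{j+1}=c_j-w_j\sum_ls_le_{i_l}$, where the $e_i$ are the coordinate vectors.

The query is answered with the value and gradient of the Moreau envelope of
$$F_{j,q}=\max\{\Phi_1,\dots,\Phi_{j-1},\Phi_{j,q}\}.$$
Finally, let $\Phi_{J+1}=\frac12\|\cdot-c_{J+1}\|_A^2$ and $F=\max_{j\le J+1}\Phi_j$.

### C.2. Consistency of the Answers

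Write $u=(x-c_j)/w_j$. We first compare different levels.

For $h>j$, we have $\|c_h-c_j\|_\infty\le2w_j$. So the quadratic part of $\Phi_h$ exceeds that of $\Phi_j$ by at most
$$2w_j^2(1+\|u\|_\infty)\operatorname{tr}A\le U_j(1+\|u\|_\infty)/100.$$
The remaining part of $\Phi_h$ obeys the same upper bound, because $\psi_{h,q}\le1+2\|\cdot\|_\infty$ and $w_h\le w_j/500$. Thus
$$\Phi_h(x)\le\tfrac12\|x-c_j\|_A^2+U_j(1+\|u\|_\infty)/50\qquad(h>j).\tag{15}$$

For $h<j$ and $\|u\|_\infty\le4$, we have $\|x-c_{h+1}\|_\infty\le0.012\,w_h$. The quadratic part of $\Phi_h(x)$ is then at most $0.003\,U_h$, and the remaining part is at most $-0.238\,U_h$. Thus
$$\Phi_h(x)\le-U_h/5\qquad(h<j,\ \|u\|_\infty\le4).\tag{16}$$

Applying (16) with $j=J+1$ shows that $F$, and hence $\tilde F$, has minimum value $0$ at $c_{J+1}$. By the definition of $I_j$, we have $|(c_{J+1})_i|\le R\sqrt{\lambda_i/d}$. So $f$ has a minimizer of norm at most $R$, and $f^*=0$.

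Now let $y$ be the $q$th query of level $j$, and let $x$ minimize $F_{j,q}+\frac12\|\cdot-y\|^2$. We claim that
$$\psi_{j,|I_j|}(u)=\psi_{j,q}(u)\ge(1+\|u\|_\infty)/24.\tag{17}$$
If $\|u\|_\infty\ge4$, the term $2\|u\|_\infty-4$ dominates the maximum, and (17) follows.

Otherwise, (16) and $\Phi_{j,q}\ge-4U_j$ show that $F_{j,q}=\Phi_{j,q}$ near $x$. The optimality condition for $x$ then gives
$$\|u-v\|_\infty\le2U_j/w_j^2=1/(8d).$$
By the choice of $i_q$, every later term $s_lu_{i_l}-l/(2d)$ is smaller than the $q$th. Furthermore, $\psi_{j,q}(u)\ge\max\{1/8,\,2\|u\|_\infty-13/4\}$, which proves (17).

By (15) and (17), $F(x)=F_{j,q}(x)\ge U_j/24>\epsilon$. Since $F\ge F_{j,q}$ everywhere, $x$ also minimizes $F+\frac12\|\cdot-y\|^2$. The oracle's answer therefore agrees with $\tilde F$, and $\tilde F(y)>\epsilon$.

### C.3. Number of Queries

The oracle answers $T=\sum_{j\le J}|I_j|$ queries, all at points with error greater than $\epsilon$. If a method makes fewer than $T$ calls, we use its output for the remaining queries. Its output therefore also has error greater than $\epsilon$.

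Put $a_i=\log(\lambda_iR^2/(d^2\epsilon))$. By (14), $a_i\ge\log10^4$ for $i\le d$. For $J$ large enough, such an index belongs to $I_j$ for at least
$$\frac{a_i-\log1600}{2\log500}\ge\frac{a_i}{75}$$
levels $j\le J$. On the other hand, $a_i$ is non-increasing and $P\le200d$, so
$$\mathcal N(\epsilon)=\sum_{i\le P}\Big(a_i+2\log\frac di\Big)\le200\sum_{i\le d}a_i+2d\le201\sum_{i\le d}a_i.$$
Hence $T\ge\mathcal N(\epsilon)/16000$. ∎
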